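\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz}
\usetikzlibrary{arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\RP}{\mathbb{R}_{\ge 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\EF}{\exists\lozenge}
\newcommand{\conf}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\mathsf{a}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\lt}{\mathsf{t}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\op}[1]{\operatorname{#1}}
\newcommand{\AEXP}{\mathrm{AEXP}_{\mathrm{pol}}}

\title{What One Real Parameter Can Define\\ over One-Clock Timed Automata}
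\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking timed automata against parametric TCTL is known to be
decidable if the parameters are integers, or if they are real and the
only modality is reachability. We ask which sets of clock values become
definable when real parameters are combined with the until modality. We
show that, over one-clock automata, the subsets of $[0,1]$ defined by
existential sentences are exactly the recursively enumerable unions of
rational intervals. One parameter and a fixed, parameter-free automaton
with five locations suffice, so model checking is undecidable already in
this case. If equality is excluded from the time bounds of formulas, the
problem remains undecidable for two clocks and one parameter. For one
clock and any number of parameters it then becomes complete for
alternating exponential time with polynomially many alternations.
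\end{abstract}

\section{Introduction}

Parametric TCTL extends the branching-time logic TCTL~\cite{ACD93} with
quantified variables in the time bounds of its modalities. Its formulas
are interpreted over ordinary timed automata~\cite{AD94}, whose guards
contain no parameters. Bruy\`ere, Dall'Olio and Raskin~\cite{BDR08}
proved that model checking is decidable when the parameters are
integers. Their procedure works with clock regions.

Quaas, Shirmohammadi and Worrell~\cite{QSW17} let the parameters range
over the reals. They observed that a sentence can then separate two
configurations in the same region. They nevertheless obtained an
exponential-space procedure for the fragment PTRL, whose only modality
is reachability, by translating it into linear arithmetic. In
particular, the clock values in $[0,1]$ at which a PTRL sentence holds,
in a given location of a one-clock automaton, form a finite union of
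rational intervals.

How finely can a sentence cut up a region once the until modality is
restored? We answer this question for existential sentences and one
clock, and we determine when model checking the full logic is decidable.
Our contributions are the following.
\begin{itemize}
\item Over one-clock automata, existential sentences define precisely
those subsets of $[0,1]$ that are recursively enumerable unions of
rational intervals. Each such set is defined using a single parameter
over one fixed automaton. Hence model checking is undecidable with one
clock and one parameter. With two parameters and one quantifier
alternation it is $\Sigma^1_1$-complete.
\item For formulas without equality in their time bounds, model checking
is undecidable with two clocks and one parameter. With one clock it is
decidable for arbitrary quantifier prefixes, and we determine its
complexity. The lower bound already holds for PTRL over a fixed
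automaton. It strengthens the NEXPTIME-hardness theorem of~\cite{QSW17},
and gives by a different reduction the lower bound announced in the
conclusion of that paper.
\end{itemize}

A single clock has no room for the counters of a Minsky machine, since
every reset erases it. We therefore compute with sets of clock values
rather than along runs. The first step is to observe that the left
argument of an until can prescribe the values at which the clock is
reset, while a punctual time bound adds these values up. This yields
sums and least common multiples, which suffice to check a proposed
solution of a Diophantine equation.

The second step is to extract such a solution from one real number. We
show that the map underlying Engel's series expansion is definable, and
that a finite orbit of this map, measured in units of its last element,
can have any decreasing sequence of integer parts ending in~$1$. The
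same orbit also supplies the scale that converts the integers into the
endpoints of an interval.

\subsection{Related Work}

Parameters in branching-time formulas go back to Wang~\cite{Wang96} and
to Emerson and Trefler~\cite{ET99}. The procedure of~\cite{QSW17} rests
on the definability of the reachability relation, due to Comon and
Jurski~\cite{CJ99} and since reproved and generalised
in~\cite{FQSW20,CL21}. To our knowledge, the full logic with real
parameters over parameter-free automata has not been classified.

More is known when the automaton itself has parameters; see the
survey~\cite{Andre19}. Miller~\cite{Miller00} showed that reachability
with rational parameters is decidable for one clock, and undecidable for
three clocks and one parameter. A recent preprint~\cite{TwoTwo} proves
undecidability in discrete time for two clocks and two parameters. Since
the left argument of an until can imitate a parametric guard, one
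expects our problem to be undecidable given enough clocks. These results
do not reach one clock, or two clocks with one parameter.
Quaas~\cite{Quaas14} obtains undecidability with one clock and one
parameter, for parametric automata and the linear-time logic MTL.

The closest precedent is the work of Bruy\`ere and Raskin~\cite{BR07} on
discrete-time automata with one parametric clock. They prove parametric
TCTL undecidable by expressing divisibility, and regain decidability by
restricting equality. Their reduction uses parameters in the automaton,
many parameters, and quantifier alternation, none of which we need.
G\"oller \emph{et al.}~\cite{GHOW10} used Hilbert's tenth problem for
CTL over parametric one-counter automata. The passage from least common
multiples to products is due to Robinson~\cite{Rob49}. Our upper bounds
follow Laroussinie, Markey and Schnoebelen~\cite{LMS04} in labelling
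intervals of clock values and in treating inequalities through extremal
durations.

\subsection{Organisation}

Section~\ref{sec:defs} states the results. Sections~\ref{sec:calculus}
and~\ref{sec:define} contain the main construction and its consequences.
Section~\ref{sec:mc} gives the upper bounds and the matching hardness
result for the decidable case. The evaluation procedure behind the upper
bounds is given in the appendix.

\section{Main Definitions and Results}\label{sec:defs}

\subsection{Timed Automata}

We use the model of~\cite{QSW17}, without the auxiliary reference clock
assumed there. A \emph{timed automaton} $\A$ has finite sets of
locations, clocks and edges. Locations are labelled by atomic
propositions. An edge carries a set of clocks to be reset and a guard,
which is a conjunction of constraints $x<c$, $x=c$ and $x>c$ with
$c\in\N$. A \emph{configuration} $\conf{\ell,\nu}$ consists of a
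location and a valuation of the clocks in $\RP$. With one clock we
identify $\nu$ with a number.

A \emph{delay step} of duration $d\ge0$ leads from a configuration $q$
to the configuration $q+d$ in which all clocks have advanced by $d$. A
\emph{discrete step} has duration $0$; it follows an edge whose guard
holds and performs its resets. A \emph{run} is a sequence of steps
\[ q_0\stackrel{d_1}{\Longrightarrow}q_1
      \stackrel{d_2}{\Longrightarrow}\cdots . \]
An infinite run must contain infinitely many discrete steps and have
infinite total duration.

A \emph{position} of a run is a pair $(i,d)$ with $d=0$ or
$0<d<d_{i+1}$. Its configuration is $q_i+d$ and its \emph{time} is
$d_1+\dots+d_i+d$. Positions are ordered lexicographically.

\subsection{Parametric TCTL}

\emph{Temporal formulas} are given by the grammar
\[ \varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
 \exists(\varphi\U_{\sim\alpha}\varphi)\mid
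 \forall(\varphi\U_{\sim\alpha}\varphi), \]
where $p$ is a proposition, ${\sim}\in\{<,\le,=,\ge,>\}$, and $\alpha$
is a non-negative rational or a parameter. Parameters take values in
$\RP$, and we use the same letter for a parameter and its value.

An infinite run satisfies $\varphi\U_{\sim\alpha}\psi$ if $\psi$ holds
at some position whose time is $\sim\alpha$, and $\varphi$ holds at all
earlier positions.\footnote{Some authors only require $\varphi\vee\psi$
at earlier positions. That variant is expressible in ours, and in our
lower bounds $\psi$ always implies $\varphi$. So the results hold for
both conventions.} The path quantifiers range over the infinite runs
from the current configuration. We write $\EF_{\sim\alpha}\psi$ for
$\exists(\mathtt{true}\U_{\sim\alpha}\psi)$.

General formulas are built from temporal formulas and constraints
$\theta-\theta'\sim c$, with $c$ rational, by Boolean connectives and
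quantification over parameters. Thus no parameter is quantified inside a
modality. A \emph{sentence} has no free parameters. It is
\emph{existential} if it has the form
$\exists\theta_1\cdots\exists\theta_k\,\psi$, where $\psi$ has no
parameter quantifiers. A formula is \emph{equality-free} if no modality
has a subscript ${=}\alpha$. The logic PTRL of~\cite{QSW17} is the
fragment whose only modalities are $\EF_{\sim\alpha}$.

The \emph{model checking problem} asks whether a given sentence holds at
a given configuration, with rational clock values, of a given automaton.
Numbers are written in binary.

\subsection{Results}

A \emph{rational interval} is an interval with rational endpoints, each
of which may be included or excluded; single points are allowed. Call
$X\subseteq[0,1]$ \emph{enumerable} if it is the union of a recursively
enumerable family of rational intervals. Let $\Univ$ be the one-clock
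automaton in Figure~\ref{fig:U}.

\begin{theorem}\label{thm:main}
For $X\subseteq[0,1]$ the following are effectively equivalent.
\begin{enumerate}
\item $X$ is enumerable.
\item $X=\{u\in[0,1]:\conf{\la,u}\models\exists\theta\,\varphi\}$ in
$\Univ$, for some temporal formula $\varphi$ whose only parameter is
$\theta$.
\item $X=\{u\in[0,1]:\conf{\ell,u}\models\psi\}$ for some existential
sentence $\psi$ and some location $\ell$ of a one-clock automaton.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Over one-clock automata:
\begin{enumerate}
\item Model checking existential sentences is $\Sigma^0_1$-complete.
Hardness holds for $\Univ$ and a fixed sentence with one parameter, the
only input being the configuration.
\item Given $\varphi$, it is undecidable whether
$\conf{\la,0}\models\exists\theta\,\varphi$ in $\Univ$, even under the
promise that the set of suitable $\theta$ is empty or has non-empty
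interior.
\item For every computable real $\gamma\in[0,1]$, such as $1/\pi$, there
is a sentence $\forall\theta\,\varphi$ such that $\gamma$ is the only
$u\in[0,1]$ for which it holds at $\conf{\la,u}$ in $\Univ$.
\item Model checking sentences $\exists\theta'\forall\theta\,\varphi$,
with $\varphi$ temporal, is $\Sigma^1_1$-complete.
\end{enumerate}
\end{corollary}

The next two theorems settle the equality-free case. Write $\AEXP$ for
the class of languages decided by alternating Turing machines in time
$2^{\mathrm{poly}(n)}$ with $\mathrm{poly}(n)$ alternations. It lies
between NEXPTIME and EXPSPACE.

\begin{theorem}\label{thm:two}
Model checking is undecidable for a fixed two-clock automaton and a
fixed equality-free existential sentence with one parameter.
\end{theorem}

\begin{theorem}\label{thm:dec}
In each location of a one-clock automaton, the clock values in $[0,1]$
satisfying an equality-free sentence form a finite union of rational
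intervals. Model checking equality-free sentences over one-clock
automata is $\AEXP$-complete under polynomial-time reductions. Hardness
holds for equality-free PTRL over a fixed automaton with two locations.
\end{theorem}

\section{A Calculus of Sets of Clock Values}\label{sec:calculus}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex',
  loc/.style={circle,draw,minimum size=7mm}]
\node[loc] (s) at (0,0) {$\ls$};
\node[loc] (w) at (2.3,0) {$\lw$};
\node[loc] (t) at (4.6,0) {$\lt$};
\node[loc] (f) at (6.9,0) {$\lf$};
\node[loc] (a) at (3.45,-1.7) {$\la$};
\path[->]
 (s) edge node[above]{\scriptsize $x=1$}
          node[below]{\scriptsize $x\leftarrow0$} (w)
 (w) edge (t)
 (t) edge[bend right=40] node[above]{\scriptsize $x\leftarrow0$} (w)
 (t) edge node[above]{\scriptsize $x\leftarrow0$} (f)
 (t) edge (a)
 (f) edge[bend left=15] (a)
 (a) edge[bend left=15] (s);
\end{tikzpicture}
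\caption{The automaton $\Univ$. Each location is labelled by its own
name and has a self-loop, not drawn, with no guard and no reset.}
\label{fig:U}
\end{figure}

\subsection{Basic Sets}

The automaton $\Univ$ has resetting edges $\ls\to\lw$, $\lt\to\lw$ and
$\lt\to\lf$, and non-resetting edges $\la\to\ls$, $\lw\to\lt$,
$\lt\to\la$ and $\lf\to\la$. Its only guard is $x=1$ on $\ls\to\lw$.
The self-loops ensure that every finite run extends to an infinite one.

Fix values for the parameters. A temporal formula $\varphi$
\emph{denotes} the set
\[ \sem{\varphi}=\{u\in[0,1]:\conf{\la,u}\models\varphi\}. \]
Boolean connectives give the Boolean operations on subsets of $[0,1]$.

From $\conf{\la,u}$, location $\lw$ is unreachable if $u>1$. Otherwise
the least time needed to reach it is $1-u$. So the formula
$\mathit{in}:=\EF_{\le1}\lw$ holds at $\conf{\la,u}$ exactly when
$u\le1$, and
\[ \op{pt}(\alpha):=\EF_{\le\alpha}\lw\wedge\neg\EF_{<\alpha}\lw \]
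denotes $\{1-\alpha\}\cap[0,1]$. In particular we can denote $\{0\}$,
$\{1\}$ and $(0,1]$. In the proof of Theorem~\ref{thm:main}, the
parameter occurs only in copies of $\op{pt}(\theta)$.

\subsection{Iterated Sums}

For an edge $\ell\to\ell'$ among $\la\to\ls$, $\lt\to\la$ and
$\lf\to\la$, put
\[ [\ell,\ell']\varphi:=
   \exists\big((\ell\vee\ell')\U_{\le0}(\ell'\wedge\varphi)\big). \]
No edge within $\{\ell,\ell'\}$ resets the clock. Hence this formula
holds at $\conf{\ell,u}$ if and only if $\varphi$ holds at
$\conf{\ell',u}$.

For $c\in\{0,1\}$ define
\begin{equation}\label{eq:op}
 \varphi\triangleright_c\psi:=
 [\la,\ls]\,\exists(\widehat\varphi\U_{=c+1}\widetilde\psi),
\end{equation}
where
\begin{align*}
 \widehat\varphi&:=\ls\vee\lw\vee\lf\vee
   \big(\lt\wedge[\lt,\la](\varphi\wedge\mathit{in})\big),\\
 \widetilde\psi&:=\lf\wedge[\lf,\la](\psi\wedge\mathit{in}).
\end{align*}
Write $S^+$ for the set of sums of one or more elements of $S$, with
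repetitions allowed. Sums and differences of sets are taken elementwise.

\begin{lemma}\label{lem:op}
$\sem{\varphi\triangleright_c\psi}=
(\sem{\varphi}^++\sem{\psi}-c)\cap[0,1]$.
\end{lemma}

\begin{proof}
Let $u\in[0,1]$, and consider a run from $\conf{\ls,u}$ up to a position
that witnesses the until in~\eqref{eq:op}. It avoids $\la$. So it stays
in $\ls$ for time $1-u$, makes $j\ge1$ rounds through $\lw$ and $\lt$,
and ends in $\lf$.

The $i$-th round starts with clock value $0$ and ends with a reset from
some configuration $\conf{\lt,v_i}$. It therefore lasts for time $v_i$,
and $\widehat\varphi$ forces $v_i\in\sem{\varphi}$. The stay in $\lf$
also starts with clock value $0$, so its duration $z$ lies in
$\sem{\psi}$. The time bound says that $1-u+\sum_iv_i+z=c+1$, that is,
$u=\sum_iv_i+z-c$.

Conversely, given such $v_1,\dots,v_j$ and $z$, we obtain a witnessing
run by waiting for time $v_i$ in $\lw$ during the $i$-th round, crossing
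$\lt$ without delay, and finally waiting for time $z$ in $\lf$.
\end{proof}

\subsection{Derived Operations}

From now on we write sets in place of formulas that denote them. Let $S$
be denoted by $\varphi$, and define
\begin{align*}
 \op{mult}(S)&:=S\triangleright_0\{0\},\\
 \op{above}(S)&:=S\triangleright_0(0,1],\\
 \op{below}(S)&:=\exists\big(\la\U_{>0}
      (\la\wedge\mathit{in}\wedge\varphi)\big),\\
 (S\ne\emptyset)&:=\EF_{\ge0}(\la\wedge\mathit{in}\wedge\varphi).
\end{align*}
The first is $S^+\cap[0,1]$. The second and third consist of the points
of $[0,1]$ that lie strictly above, respectively strictly below, some
element of $S$. The last is $[0,1]$ if $S$ is non-empty and is empty
otherwise, because every $\conf{\la,v}$ is reachable from every
$\conf{\la,u}$ with $u\le1$. Next put
\begin{align*}
 \min S&:=S\setminus\op{above}(S),\\
 \max S&:=S\setminus\op{below}(S),\\
 \op{Sum}(R,S)&:=\min(R\triangleright_0S),\\
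 \op{Lcm}(R,S)&:=\min\big((\op{mult}(R)\cap\op{mult}(S))\\
   &\qquad\qquad{}\cup((R\cup S)\cap\{0\})\big).
\end{align*}
Each of these sets has at most one element. Suppose that $R=\{n\eps\}$
and $S=\{n'\eps\}$, where $n,n'\in\N$ and $\eps>0$ is any real. With the
convention that $\op{lcm}(n,n')=0$ when $nn'=0$, we have
\begin{equation}\label{eq:arith}
\begin{aligned}
 \op{Sum}(R,S)&=\{(n+n')\eps\}\cap[0,1],\\
 \op{Lcm}(R,S)&=\{\op{lcm}(n,n')\,\eps\}\cap[0,1].
\end{aligned}
\end{equation}

\begin{example}
Let $S=\op{mult}(\op{pt}(\theta))$. Then $1\in S$ exactly when
$1-\theta$ is the reciprocal of a positive integer. So, among the clock
values in $[0,1]$, the sentence
$\exists\theta\,\big(S\wedge(S\cap\{1\}\ne\emptyset)\big)$ holds in
$\la$ precisely at the positive rationals. No PTRL sentence defines this
set.
\end{example}

\section{Defining Enumerable Sets}\label{sec:define}

\subsection{Many Integers from One Parameter}

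The \emph{Engel map}, which generates Engel's series~\cite{ERS58}, sends
$u\in(0,1]$ to the amount by which the multiples of $u$ first overshoot
$1$:
\[ \eta(u)=(\floor{1/u}+1)\,u-1 . \]
It is the unique number of the form $ju-1$, with $j\in\N$, that lies in
$(0,u]$. Consequently,
\begin{equation}\label{eq:pre}
 \eta(u)=v\quad\text{if } 0<v\le u\le1
 \text{ and } (1+v)/u\in\N .
\end{equation}

Fix $k\ge2$ and define
\begin{align*}
 U_0&:=\op{pt}(\theta)\cap(0,1],\\
 U_i&:=\min\big((U_{i-1}\triangleright_1\{0\})\cap(0,1]\big)
     &&(1\le i\le k),\\
 V_i&:=\max\big(\op{mult}(U_k)\setminus\op{above}(U_i)\big)
     &&(1\le i\le k),\\
 \Delta&:=\max\big((V_1\triangleright_0U_k)
     \setminus\op{above}(U_0)\big).
\end{align*}
If $\theta\ge1$ then all these sets are empty. Suppose that $\theta<1$,
and put
\[ u_i=\eta^i(1-\theta),\qquad \eps=u_k,\qquad n_i=\floor{u_i/\eps}. \]
Then $u_0\ge\dots\ge u_k>0$, so $n_i\ge1$ and $n_k=1$. By
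Lemma~\ref{lem:op} we have $U_i=\{u_i\}$ and $V_i=\{n_i\eps\}$. Moreover
$\Delta=\{D\eps\}$, where $D$ is the largest integer of the form
$jn_1+1$, with $j\ge1$, such that $D\eps\le u_0$. If there is no such
integer then $\Delta$ is empty.

The integers $n_i$ can be prescribed, as follows.

\begin{lemma}\label{lem:code}
Let $n_1>\dots>n_k=1$ and $q\ge2$ be integers, and let $\eps>0$ be a
real with $q(n_1^2+1)\eps\le1$. There are $u_0,\dots,u_k\in(0,1]$ such
that $u_k=\eps$, $u_0=(1+u_1)/q$, and
\begin{enumerate}
\item $(1+u_{i+1})/u_i\in\N$ and $\eta(u_i)=u_{i+1}$ for $0\le i<k$;
\item $\floor{u_i/\eps}=n_i$ for $1\le i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work backwards from $u_k=\eps$. For $1\le i<k$, put
\[ j=\left\lfloor\frac{1+u_{i+1}}{n_i\eps}\right\rfloor,
   \qquad u_i=\frac{1+u_{i+1}}{j}. \]
Since $n_i^2\eps\le1$ we have $j\ge n_i$, and so
\[ n_i\eps\le u_i<n_i\eps\,\frac{j+1}{j}\le(n_i+1)\eps\le\frac1q . \]
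This gives item~2. Also $u_{i+1}<(n_{i+1}+1)\eps\le n_i\eps\le u_i$, so
$\eta(u_i)=u_{i+1}$ by~\eqref{eq:pre}. Finally $u_0=(1+u_1)/q$ satisfies
$u_1<1/q<u_0\le1$, and~\eqref{eq:pre} applies once more.
\end{proof}

\begin{example}
If $\theta=0.3475$, the orbit of $1-\theta$ under $\eta$ begins
$0.6525,\ 0.305,\ 0.22,\ 0.1$. For $k=3$ we get $\eps=0.1$ and
$(n_1,n_2,n_3)=(3,2,1)$.
\end{example}

\subsection{Diophantine Systems}

A \emph{system} is a finite set of equations of the forms
\[ y=1,\qquad y+y'=y'',\qquad \op{lcm}(y,y')=y'' \]
in unknowns ranging over $\N$.

\begin{lemma}\label{lem:mrdp}
From a recursively enumerable set $H\subseteq\N^3$ one can compute a
system in unknowns $y_1,\dots,y_m$ whose set of solutions, projected on
$(y_1,y_2,y_3)$, is $H$.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, $H$
is effectively a projection of the set of solutions in $\N$ of an
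equation between two polynomials with coefficients in $\N$. Introduce
unknowns for all subterms. Then eliminate products, with further
unknowns, using $(y+y')^2=y^2+2yy'+y'^2$ and
$\op{lcm}(y,y+1)=y^2+y$.
\end{proof}

\subsection{The Defining Sentence}

We now prove that item~1 of Theorem~\ref{thm:main} implies item~2. That
item~2 implies item~3 is trivial, and the remaining implication is
proved in Section~\ref{sec:eval}.

Every rational interval is effectively a union of closed ones. So an
enumerable set can be written as
\[ X=\bigcup_{(p,p',q)\in H}[\,p/q,\ p'/q\,], \]
where $H$ is recursively enumerable and its triples satisfy
$0\le p\le p'\le q$ and $q\ge2$. Take a system $\Sigma$ for $H$, with
$m$ unknowns, and let $k=m+2$. Put $V_0:=\{0\}$.

For each map $g:\{1,\dots,m\}\to\{0,\dots,k\}$, write $Y_j=V_{g(j)}$ and
let $\varphi_g$ be the conjunction of the following formulas.
\begin{itemize}
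\item[(A)] For each equation $y_i=1$, $y_i+y_j=y_l$ or
$\op{lcm}(y_i,y_j)=y_l$ of $\Sigma$, respectively,
\begin{gather*}
 Y_i\cap V_k\ne\emptyset,\qquad
 \op{Sum}(Y_i,Y_j)\cap Y_l\ne\emptyset,\\
 \op{Lcm}(Y_i,Y_j)\cap Y_l\ne\emptyset .
\end{gather*}
\item[(B)] $V_1\cap\op{mult}(V_i)\ne\emptyset$ for $1\le i\le k$.
\item[(C)] $\op{Lcm}(Y_3,\Delta)\cap\{1\}\ne\emptyset$.
\item[(D)] $(P\cup\op{above}(P))\setminus\op{above}(P')$, where
$P=\op{Lcm}(Y_1,\Delta)$ and $P'=\op{Lcm}(Y_2,\Delta)$.
\end{itemize}
Let $\varphi=\bigvee_g\varphi_g$.

\begin{proposition}\label{prop:define}
For $u\in[0,1]$, we have $\conf{\la,u}\models\exists\theta\,\varphi$ if
and only if $u\in X$.
\end{proposition}

\begin{proof}
Suppose that $u\in\sem{\varphi_g}$ for some $\theta$ and $g$. By~(B) the
set $V_1$ is non-empty, so $\theta<1$ and the numbers $\eps$ and $n_i$
are defined. Write $Y_j=\{y_j\eps\}$. By~(A) and~\eqref{eq:arith} the
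integers $y_j$ solve $\Sigma$. Thus $(p,p',q):=(y_1,y_2,y_3)$ lies in
$H$.

By~(C) the set $\Delta$ is non-empty, say $\Delta=\{D\eps\}$ with
$D\equiv1\pmod{n_1}$. By~(B) each of $n_1,\dots,n_k$ divides $n_1$ and
is therefore coprime to $D$. It follows that $\op{lcm}(y_j,D)=y_jD$ for
all $j$, including those with $y_j=0$. Now~(C) says that $qD\eps=1$.
Hence $P=\{p/q\}$ and $P'=\{p'/q\}$, and~(D) gives
$u\in[p/q,p'/q]\subseteq X$.

Conversely, let $u\in[p/q,p'/q]$ with $(p,p',q)\in H$, and extend this
triple to a solution $y_1,\dots,y_m$ of $\Sigma$. Choose $m+1$ integers
$n_2>\dots>n_k=1$ that include every non-zero $y_j$, and let $n_1$ be
twice their product. Put $D=n_1^2+1$ and $\eps=1/(qD)$. Apply
Lemma~\ref{lem:code} and set $\theta=1-u_0$.

Then $V_i=\{n_i\eps\}$ for $1\le i\le k$, so we can choose $g$ with
$Y_j=\{y_j\eps\}$ for all $j$. Conditions~(A) and~(B) hold by
construction. Since $u_1/q<(n_1+1)\eps/2\le n_1\eps$, we have
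\[ D\eps=\frac1q\le u_0<(D+n_1)\eps . \]
Therefore $\Delta=\{D\eps\}$. As before $\op{lcm}(y_j,D)=y_jD$, so (C)
holds and (D) denotes $[p/q,p'/q]$.
\end{proof}

\subsection{Consequences for Model Checking}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds in items~1 and~4 are proved in Section~\ref{sec:eval}.

1) Apply Proposition~\ref{prop:define} to $\{1/n:n\in K\}$, where $K$ is
a $\Sigma^0_1$-complete set of positive integers.

2) Solvability of systems is undecidable by Lemma~\ref{lem:mrdp}. Given
a system $\Sigma$, form $\varphi$ as above, keeping only~(A) and~(B). If
$\Sigma$ has no solution then no $\theta$ is suitable. Otherwise choose
the $n_i$ as in the preceding proof, and apply Lemma~\ref{lem:code} with
$q=2$ and a small irrational $\eps$. Each $u_i$ with $i<k$ has the form
$r+r'\eps$ for positive rationals $r,r'$. So $u_i$ and $u_i/\eps$ are
both irrational. As $\eta$ is continuous at irrational points, the
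integers $n_i$ remain the same for all $\theta$ near $1-u_0$. Conditions
(A) and~(B) depend only on these integers.

3) The set $[0,1]\setminus\{\gamma\}$ is enumerable. Negate a sentence
that defines it.

4) It is $\Sigma^1_1$-complete to decide whether a computable tree of
finite sequences of positive integers has an infinite
branch~\cite{Rog67}. Each finite sequence determines a rational
interval, whose irrational points are the numbers in $(0,1)$ with a
continued fraction beginning with that sequence. Let $X$ consist of all
rationals in $[0,1]$ and the intervals of all sequences outside the
tree. Then $X$ is enumerable, and $X\ne[0,1]$ if and only if the tree
has an infinite branch. If $\exists\theta\,\varphi$ defines $X$, then
$X\neq[0,1]$ is expressed at $\conf{\la,0}$ by
\[ \exists\theta'\,\forall\theta\,
   \big(\op{pt}(\theta')\setminus\sem{\varphi}\ne\emptyset\big).
   \qedhere \]
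\end{proof}

\subsection{Trading Equality for a Second Clock}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The only punctual time bounds in our construction are the bounds ${=}1$
and ${=}2$ in~\eqref{eq:op}. Add to $\Univ$ a clock $x'$ that is reset
on the edge $\la\to\ls$ and nowhere else. For $j\in\{1,2\}$, add a
location $\mathsf{g}_j$ with a self-loop, and an edge
$\lf\to\mathsf{g}_j$ with guard $x'=j$. Replace~\eqref{eq:op} by
\[ [\la,\ls]\,\exists\Big(\widehat\varphi\U_{\ge0}
   \big(\widetilde\psi\wedge
   [\lf,\mathsf{g}_{c+1}]\mathtt{true}\big)\Big), \]
extending the bracket notation to the new edges.

A run witnessing this until starts with $x'=0$ and avoids $\la$. So $x'$
measures its duration, which the new conjunct requires to be $c+1$. The
new locations are sinks and no old edge tests $x'$. By induction on the
operations of Section~\ref{sec:calculus}, each of our formulas therefore
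denotes the same set of values of $x$ as before, whatever the value of
$x'$. The sentence of Corollary~\ref{cor:main}(1) has become
equality-free.
\end{proof}

\section{Model Checking with One Clock}\label{sec:mc}

\subsection{Symbolic Evaluation}\label{sec:eval}

An \emph{additive algorithm} is an algorithm with additional real
registers, on which it may load rational constants, add, subtract and
compare (cf.~\cite{Koi94}). The following is proved in the appendix.

\begin{proposition}\label{prop:eval}
There is an additive algorithm that always halts and that, given a
one-clock automaton $\A$, a temporal formula $\varphi$, a configuration
$\conf{\ell,u}$ and real values for the parameters, decides whether
$\conf{\ell,u}\models\varphi$.

If $\varphi$ is equality-free, and $n$ is the size of $\A$ and
$\varphi$, the algorithm takes $2^{\mathrm{poly}(n)}$ steps. Moreover,
each real that it computes is formed as a signed sum of at most
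$2^{\mathrm{poly}(n)}$ terms, each of which is $1$, $u$, a parameter, or
a constant of $\A$ or $\varphi$.
\end{proposition}

Fix $\A$, $\ell$ and a formula $\psi$ without parameter quantifiers.
The proposition extends at once to $\psi$. The real inputs that produce
a given finite sequence of outcomes of comparisons form a \emph{rational
polyhedron}, that is, a set defined by finitely many strict or
non-strict linear inequalities with rational coefficients. By
enumerating the accepting sequences, we express
\[ \{(u,\theta_1,\dots,\theta_k):\conf{\ell,u}\models\psi\} \]
as a recursively enumerable union of rational polyhedra.

Projections of rational polyhedra are effectively rational polyhedra.
Projecting on $u$ shows that item~3 of Theorem~\ref{thm:main} implies
item~1, which completes the proof of that theorem. It also gives
membership in $\Sigma^0_1$ in Corollary~\ref{cor:main}(1). Likewise, at
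a rational configuration, $\exists\theta'\forall\theta\,\varphi$ says
that some non-negative real avoids a recursively enumerable union of
rational intervals. This is a $\Sigma^1_1$ condition, as required for
Corollary~\ref{cor:main}(4).

\subsection{The Equality-Free Upper Bound}

Write an equality-free sentence in prenex form
$Q_1\theta_1\cdots Q_k\theta_k\,\psi$. Say that a predicate has
\emph{height} $M$ if its truth depends only on the signs of the affine
forms in its variables whose coefficients are integers of absolute value
at most $M$. Clearing denominators in Proposition~\ref{prop:eval}, we
see that $\psi$, as a predicate of $u,\theta_1,\dots,\theta_k$, has
height $M=2^{\mathrm{poly}(n)}$.

We now use the argument of Ferrante and Rackoff~\cite{FR75}. Quantifying
the last variable of a predicate of height $M$ gives a predicate of
height $2M^2$. Indeed, the signs of the forms of that height in the
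other variables determine the order of the roots, in the last variable,
of the forms of height $M$. Thus every predicate obtained by quantifying
a suffix of the parameters has height $M_*=(2M)^{2^k}$. Quantifying all
of them proves the first claim of Theorem~\ref{thm:dec}.

Given rational values of $u,\theta_1,\dots,\theta_{i-1}$, it suffices to
let $\theta_i$ range over those non-negative numbers that are a root of
a form of height $M_*$, the midpoint of two such roots, or such a root
plus one. Each choice multiplies the common denominator by at most
$2M_*^2$ and the bound on the values by $O(kM_*)$. So all the numbers
have exponentially many bits. An alternating machine makes these $k$
choices and then runs the algorithm of Proposition~\ref{prop:eval} in
exact rational arithmetic. This places the problem in $\AEXP$.

\subsection{$\AEXP$-Hardness}

Berman~\cite{Ber80} showed that the first-order theory of real addition
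is complete for alternating time $2^{O(n)}$ with $n$ alternations. By
padding it is $\AEXP$-hard. We write each variable as a difference of
non-negative ones, express order by addition, and name subterms. Thus we
may start from a sentence $Q_1y_1\cdots Q_ky_k\,\Phi$ over $\RP$, where
$\Phi$ is quantifier-free with atoms $y+y'=y''$ and $y=1$.

We first confine the variables to $[0,1]$. Replace the constant $1$ by a
variable $M_0>0$; by scaling, the truth value is unchanged. By
quantifier elimination, each formula $Q_{i+1}y_{i+1}\cdots Q_ky_k\,\Phi$
is equivalent to a Boolean combination of homogeneous linear
inequalities in $M_0,y_1,\dots,y_i$. So there is a constant $C\ge1$ with
the following property: whenever $M_0,y_1,\dots,y_{i-1}\le M$, every
truth value that this formula takes for some $y_i$ is taken for some
$y_i\le CM$.

Let $\Psi(M_0,\dots,M_{k-1})$ be obtained by restricting each $y_i$ to
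$[0,M_i]$, where $M_k=1$. It has the truth value of the original
sentence whenever $0<CM_{i-1}\le M_i$ for all $i$. Hence the original
sentence is equivalent to
\begin{multline*}
 \exists e_{k-1}{>}0\ \forall M_{k-1}{\in}(0,e_{k-1})\ \cdots\\
 \exists e_0{>}0\ \forall M_0{\in}(0,e_0)\ \Psi .
\end{multline*}
Indeed, either player in the evaluation game can enforce all the
inequalities $CM_{i-1}\le M_i$. When they hold, $M_0$ and all the $y_i$
lie in $[0,1]$. The constant $C$ does not appear in the new sentence.

Now take the automaton with locations $\ell_0$ and $\ell_1$, unguarded
self-loops, an edge $\ell_0\to\ell_1$ with guard $x=1$, and no resets.
At $\conf{\ell_0,0}$, the formulas
\begin{gather*}
 \EF_{\le\theta_1}\cdots\EF_{\le\theta_j}\,\ell_1,\\
 \EF_{\ge\theta_1}\cdots\EF_{\ge\theta_j}
    (\ell_0\wedge\EF_{\ge0}\ell_1)
\end{gather*}
say that $\theta_1+\dots+\theta_j$ is at least $1$ and at most $1$,
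respectively. For values in $[0,1]$ we can therefore express $y+y'=y''$
as
\[ \exists\theta\,(y+y'+\theta=1\wedge y''+\theta=1). \]
Comparisons between parameters are part of the logic, and $\theta>0$ is
expressed by $\exists\theta'\,(\theta'-\theta<0)$. We thus obtain, in
polynomial time, an equivalent equality-free PTRL sentence. This
completes the proof of Theorem~\ref{thm:dec}.

\section{Conclusion}

The restriction to the reachability modality in~\cite{QSW17} cannot be
dropped, even for one clock and one parameter. Classified by the number
of clocks, the number of real parameters (both at least one) and the
presence of equality in time bounds, model checking parametric TCTL is
decidable exactly when there is one clock and no equality.

Our sentences nest the until modality to a depth that grows with the
number of Diophantine unknowns. By Corollary~\ref{cor:main}(1) some fixed
depth gives undecidability over one clock, and we do not know the least
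such depth. We also leave open which sets are defined by existential
sentences over automata with two or more clocks.

\appendix[Proof of Proposition~\ref{prop:eval}]

Let $B=\{0=b_0<b_1<\dots<b_m\}$ be a set of reals containing $1$ and all
constants of $\A$. Its \emph{cells} are the points $\{b_i\}$ and the
open intervals $(b_i,b_{i+1})$ and $(b_m,\infty)$. A \emph{table} for a
formula consists of such a set $B$, for which the formula has constant
truth value on each pair of a location and a cell, together with these
truth values.

We compute tables for all subformulas, bottom up, and finally look up
$\conf{\ell,u}$. Propositions and Boolean connectives are handled by
taking unions of the sets $B$. Consider a modality with path formula
$\varphi\U_{\sim\alpha}\psi$, and let $B$ serve for both $\varphi$ and
$\psi$. For $\beta\ge0$, let $P_\beta$ be the property
$\varphi\U_{\sim\beta}\psi$ of runs if the path quantifier is $\exists$,
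and its negation if the quantifier is $\forall$. It suffices to find the
configurations from which some infinite run satisfies $P_\alpha$.

\subsection{Traces}

Call a run \emph{fine} if every delay is positive and the clock stays in
one cell during the interior of each delay. Any run can be made fine by
splitting delays and deleting zero delays. Neither operation affects
$P_\beta$.

Define a finite graph $G$ whose vertices are the pairs $(\ell,I)$ of a
location and a cell. Each edge $\ell\to\ell'$ of $\A$ whose guard
contains $I$ gives a \emph{discrete edge} from $(\ell,I)$ to
$(\ell',I)$, or to $(\ell',\{0\})$ if it resets the clock. For each open
cell $J$ there is a \emph{delay edge through $J$} from $(\ell,I)$ to
$(\ell,I')$ whenever $I$ is $J$ or its left endpoint, and $I'$ is $J$ or
its right endpoint. A fine run determines a path of $G$, its
\emph{trace}.

Call an infinite path \emph{admissible} if it has infinitely many
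discrete edges and, in addition, has either infinitely many resets and
infinitely many delay edges, or infinitely many delay edges through the
unbounded cell.

\begin{lemma}\label{lem:real}
Let $I$ be a cell and $u\in I$.
\begin{enumerate}
\item Consider a finite path without resets from $(\ell,I)$ to
$(\ell',J)$. The final clock values of the fine runs from
$\conf{\ell,u}$ with this trace form the set $\{u\}$ if the path has no
delay edge, and the non-empty set $J\cap(u,\infty)$ otherwise.
\item An infinite path from $(\ell,I)$ is the trace of an infinite fine
run from $\conf{\ell,u}$ if and only if it is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
1) A delay edge either moves to a later cell or stays in an open one.
Open cells are densely ordered without endpoints. So we can choose
strictly increasing clock values in the prescribed cells, leading from
$u$ to any given point of $J\cap(u,\infty)$.

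2) An infinite run has infinitely many delays, and if it has finitely
many resets then its clock diverges. So its trace is admissible.
Conversely, suppose that an admissible path has infinitely many resets.
Fix a point in each cell. By item~1, we can arrange that every reset
after the first occurs at one of these points. Infinitely many of the
resets occur at a positive value, so time diverges. If there are
finitely many resets, the path eventually stays in the unbounded cell,
where we use delays of length~$1$.
\end{proof}

\subsection{Reduction to Finite Runs}

A \emph{mark} on a fine run is an index $i$ such that $i=0$ or the step
into $q_i$ is a delay. Let $\beta$ be the time of position $(i,0)$. By
splitting a delay, any infinite fine run can be marked at any prescribed
time $\beta\ge0$.

Divide the positions of a marked run into \emph{pieces}: the single
positions $(j,0)$ and the interiors of the delays. On each piece the
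truth values of $\varphi$ and $\psi$ are constant and are determined by
the trace. The pieces before the mark have time less than $\beta$. Those
from the mark up to the source of the next delay have time $\beta$, and
the others have greater time. The run satisfies
$\varphi\U_{\sim\beta}\psi$ exactly when there is a piece with time
$\sim\beta$ on which $\psi$ holds, such that $\varphi$ holds on all
earlier pieces and, if the piece is an interior, on the piece itself.

Label each edge of $G$ with its kind (resetting, discrete without reset,
delay through a bounded cell, or delay through the unbounded cell). Add
to the label the truth values of $\varphi$ and $\psi$ at its source and,
for a delay, in its interior. Represent the mark by an extra letter
$\#$. The condition that a path is correctly marked, is admissible, and
satisfies $P_\beta$ for the time $\beta$ of its mark is then an
$\omega$-regular condition over a fixed alphabet. It is recognised by a
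B\"uchi automaton of constant size, with one initial state.

Let $G'$ be the product of $G$ with this automaton. Let $F$ be the set
of vertices of $G'$ from which the automaton accepts $\#$ followed by
the labels of some infinite path of $G$ from the current vertex. This
set is found by graph search. Call a finite path of $G'$
\emph{successful} if it starts in the initial state of the automaton and
ends in $F$.

If $\sim$ is not equality then, for each run, $P_\beta$ is monotone in
$\beta$, in a direction that depends only on the modality. Put
$K=(-\infty,\alpha]$ if it is preserved by increasing $\beta$, and
$K=[\alpha,\infty)$ if it is preserved by decreasing $\beta$. If $\sim$
is equality, put $K=\{\alpha\}$. By Lemma~\ref{lem:real}(2), a
configuration has an infinite run satisfying $P_\alpha$ if and only if
it has a finite fine run that follows a successful path and has duration
in $K$.

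\subsection{The Contribution of One Path}

Let $\pi$ be a successful path from $(\ell,I)$. Cut it at its resets
into \emph{blocks} $0,\dots,r$, with final cells $J_0,\dots,J_r$. Each
block $i\ge1$ starts with clock value $0$. By Lemma~\ref{lem:real}(1),
its duration can be any element of $J_i$, independently of the other
blocks. So the total duration of these blocks ranges over the interval
\[ Z=J_1+\dots+J_r , \]
where $Z=\{0\}$ if $r=0$.

Let $X_\pi$ be the set of $u\in I$ from which $\pi$ can be followed with
duration in $K$. If block $0$ has no delay edge, then $X_\pi$ is $I$
when $Z$ meets $K$ and is empty otherwise. If block $0$ has a delay
edge, then
\begin{equation}\label{eq:X}
 X_\pi=I\cap\Big(J_0-\big((K-Z)\cap(0,\infty)\big)\Big).
\end{equation}
In either case $X_\pi$ is an interval that can be computed additively.
Its finite endpoints are signed sums of at most $r+2$ elements of
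$B\cup\{\alpha\}$. It remains to compute the union of the sets $X_\pi$.

\subsection{Bounding the Number of Blocks}

Let $N$ be the number of vertices of $G'$ with cell $\{0\}$. It is
linear in the number of locations. Among any $N+1$ consecutive blocks of
positive index, two start at the same vertex. We can then delete between
$1$ and $N$ of these blocks and still have a successful path. We call
this a \emph{cut}.

\emph{Case $K=(-\infty,\alpha]$.} A cut can only enlarge $X_\pi$, so
paths with $r\le N$ suffice.

\emph{Case $K=[\alpha,\infty)$.} Suppose that some successful path from
$(\ell,I)$ contains a cycle with both a reset and a delay edge; this can
be checked by graph search. Repeating the cycle gives arbitrarily long
runs from every $u\in I$, so the union is $I$. Otherwise a cut only
deletes blocks with final cell $\{0\}$ and does not change $X_\pi$.
Again paths with $r\le N$ suffice.

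\emph{Case $K=\{\alpha\}$.} By repeated addition, find an integer $h$
with $hb_1>\alpha$. The set $X_\pi$ depends only on block $0$ and on
$Z\cap[0,\alpha]$. We claim that if $X_\pi\ne\emptyset$ and
$r\ge(2h+N)(N+1)$, then some cut preserves $Z\cap[0,\alpha]$.

Call a block of positive index \emph{null} if its final cell is $\{0\}$,
\emph{short} if that cell is $(0,b_1)$, and \emph{long} otherwise. Since
$Z$ meets $[0,\alpha]$, there are fewer than $h$ long blocks. If there
are fewer than $h+N$ short blocks, then some $N+1$ consecutive blocks
are null, and a cut among them preserves $Z$. Otherwise choose $N+1$
consecutive blocks none of which is long, and cut among them. At least
$h$ short blocks remain. So, before and after the cut, $Z$ is an open
interval with the same infimum and with supremum at least
$hb_1>\alpha$. This proves the claim.

In all three cases we have a bound on $r$. The set $X_\pi$ depends only
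on $I$, on $J_0,\dots,J_r$, and on whether block $0$ has a delay edge.
We enumerate these data and keep those that arise from a successful
path, which is again a matter of graph search. Adding to $B$ the finite
endpoints of the resulting non-empty intervals gives a table for the
modality. This proves the first part of Proposition~\ref{prop:eval}.

\subsection{Complexity}

For an equality-free formula the third case never arises, so $r\le N$
throughout, where $N=O(n)$. By induction, every element of $B$ for a
subformula of modal depth $d$ is formed as a signed sum of at most
$(N+2)^d$ terms, each of which is $1$, a constant or a parameter. There
are $O(n)$ different terms and $d\le n$. So these sums take at most
$2^{\mathrm{poly}(n)}$ values, which bounds $|B|$.

For each modality and each pair $(\ell,I)$, we examine
$(2|B|)^{O(N)}$ sequences of cells, each in time polynomial in the size
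of $G'$. Hence the algorithm takes $2^{\mathrm{poly}(n)}$ steps, and the
reals that it computes have the stated form. \qed

\end{document}
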